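\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{definition}{Definition}
\newcommand{\cL}{\mathcal L}\newcommand{\cX}{\mathcal X}\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}\newcommand{\cS}{\mathcal S}\newcommand{\cW}{\mathcal W}
\newcommand{\E}{\mathbb E}\newcommand{\eps}{\varepsilon}
\newcommand{\core}{\operatorname{core}}\newcommand{\Pass}{\mathsf{Pass}}

\title{On the Power of Negative Feedback in Language Generation:\\
Removing Every Hallucination without Mode Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

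\begin{abstract}
A language model should produce only valid strings, and it should not give up most of the language in order to do so. Kalavasis, Mehrotra, and Velegkas [STOC 2025] showed that positive examples usually cannot secure both goals exactly, while negative examples can, for countable collections of languages. Their algorithm identifies the target language, and there is no uniform bound on the feedback it needs. We ask how much feedback is really required.

We model post-training by a \emph{critic}: a fixed procedure that inspects a candidate model and reports one hallucination of its own choosing, if it finds any. We prove that for \emph{every} collection of VC dimension $d$, countable or not, $O(d^2)$ reports suffice to reach a model in which the critic finds no hallucination and which covers a $1-\eps$ fraction of the data distribution. If the critic overlooks nothing, this model never hallucinates. The number of reports does not depend on $\eps$, and the number of positive examples does not depend on the target or the distribution. Finite VC dimension is also necessary for such a guarantee. The task is therefore equivalent to PAC learning, although each report is chosen adversarially after seeing the model.

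We also show that the theorem fails if the critic has seen the training set. Using high-dimensional hyperbolic complexes, we construct a collection of constant VC dimension on which no bounded number of reports from such a critic helps. For semialgebraic collections, including those defined by ReLU networks, $O(d)$ reports suffice even against these critics, and this is optimal.
\end{abstract}

\section{Introduction}

Language models are trained in two stages. They first learn from a corpus, which shows what valid text looks like. They are then tested by people or programs that search for invalid outputs, and are corrected on what the testers find. The second stage can go wrong in two ways. It may never end, because each correction leaves another hallucination to be found. Or it may end because the model has become too cautious to say much, which is the failure known as \emph{mode collapse}.

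Following Kleinberg and Mullainathan \cite{KM24}, let the valid strings form an unknown language $K$ from a known collection $\cL$ over a countable domain $\cX$. Kalavasis, Mehrotra, and Velegkas \cite{KMV25} studied generators trained on i.i.d.\ examples from a distribution $\cP$ on $K$. Up to the training strings, a generator is \emph{consistent} if its support lies in $K$, and has \emph{breadth} if its support contains $K$. For a large class of generators, they proved that having both is as hard as identifying $K$ in the sense of Gold \cite{Gol67}. They also proved that negative examples remove this obstacle for countable collections \cite[Theorem 3.13]{KMV25}, and read this as evidence for the value of post-training.

This explanation of post-training rests on identification. It does not apply to uncountable collections, such as the languages accepted by a network with real weights, and its constants depend on the distribution. Learning theory suggests that a uniform guarantee should be hard to get. Random labels and membership queries cannot locate the single invalid string of a language $\cX\setminus\{y\}$. A tester who searches for hallucinations does locate it, but such a tester adapts to the model. Learning from adaptive counterexamples is normally governed by the Littlestone dimension \cite{Lit88}, which is infinite even for thresholds.

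\begin{center}
\emph{For which collections does a bounded amount of negative feedback\\
remove every hallucination without causing mode collapse?}
\end{center}

\subsection{Informal Results}

\subsubsection{Setup and Definitions}

As in \cite{KMV25}, only the support of a generator matters, so we identify a generator with a set $H\subseteq\cX$. It is consistent if $H\subseteq K$. We measure mode collapse by the \emph{missed mass} $\cP(\cX\setminus H)$, as proposed in \cite[Open Question 2]{KMV25}. The distribution $\cP$ is unknown and satisfies $\cP(K)=1$.

\begin{definition}[Critic]
A critic receives a set $H\subseteq\cX$ and returns either a string of $H\setminus K$, called a \emph{report}, or $\Pass$. It may be randomized, and may depend on $K$, $\cP$, and the learner's code. It is
\begin{itemize}
\item \emph{complete} if it returns $\Pass$ only when $H\subseteq K$;
\item \emph{stationary} if every call applies the same map to $H$, with fresh randomness;
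\item \emph{informed} if it may also use the training set and the earlier calls.
\end{itemize}
\end{definition}

Returning the shortest hallucination is a stationary critic. So is sampling from the model until a verifier objects, and so is running any fixed white-box attack on it. A complete critic answers the subset queries of Angluin \cite{Ang88}.

\begin{definition}[Generation with a Critic]
An \emph{$(n,q)$-learner} draws at most $n$ examples from $\cP$ and adaptively submits at most $q$ sets to the critic. It then outputs a set that was passed, or gives up. It \emph{$(\eps,\delta)$-succeeds} against a family of critics if, for every $K\in\cL$, every $\cP$, and every critic in the family, it outputs a set of missed mass at most $\eps$ with probability at least $1-\delta$.
\end{definition}

The budgets $n$ and $q$ may not depend on $K$ or $\cP$. This rules out memorizing the training set, which can miss almost all of the mass at any given $n$.

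\subsubsection{Main Results}

Let $d$ be the VC dimension of $\cL$, and let $d^*<2^{d+1}$ be its dual VC dimension.

\begin{inftheorem}[see Theorem \ref{thm:main}]
Against every stationary critic, $O(d^2)$ reports and $\mathrm{poly}(d,d^*,1/\eps)$ examples suffice to obtain a generator that is passed and has missed mass at most $\eps$. If the critic is complete, this generator is consistent.
\end{inftheorem}

Every intermediate generator also has missed mass at most $\eps$, so the model stays broad throughout post-training. The learner does not identify $K$. The VC dimension is exactly the right parameter for this guarantee.

\begin{inftheorem}[see Theorem \ref{thm:char}]
A collection admits generation against all stationary critics if and only if its VC dimension is finite.
\end{inftheorem}

A stationary critic already knows the target, the distribution, and the whole model. One might expect that showing it the training set changes little. In fact it can make feedback worthless.

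\begin{inftheorem}[see Theorem \ref{thm:informed}]
There is a countable collection of constant VC dimension on which, for any $n$ and $q$, a complete informed critic forces every consistent output to miss almost all of the mass.
\end{inftheorem}

\subsection{Technical Overview}

\paragraph{A Natural Strategy.}
Let $V$ be the set of languages that agree with everything seen so far. One would like each report to shrink $V$ by a definite amount, as in the halving algorithm. When the Littlestone dimension is infinite, this need not terminate. We measure progress relative to $\cP$ instead.

\paragraph{A Potential Defined by Held-Out Data.}
Draw a block $S$ of $b$ fresh examples, but do not use it to update $V$. Let $\beta_V(S)$ be the largest number of these examples that one language of $V$ rejects. After enough initial training, its mean is $O(d)$. Call the intersection of the maximizing languages the \emph{core} of $S$. A leave-one-out argument shows that the core misses mass $O(d/b)$. A report inside the core eliminates all maximizers, so it lowers $\beta_V(S)$.

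\paragraph{The Obstacle.}
The critic sees the core, and can choose a report that lowers $\beta_V$ on this block and on almost no other. If we keep the block, $V$ now depends on it and the bound on missed mass is lost. If we draw a new block, the progress is lost. Uniform convergence does not apply directly, because $\beta_V$ involves a maximum over languages, and sets defined in this way can have infinite VC dimension.

\paragraph{Our Approach.}
We show that $O(d)$ independent reports together make progress on fresh blocks, even if none does alone. We submit a majority vote of $O(d^*)$ cores, and repeat this $O(d)$ times before updating $V$. Suppose that a typical block $S$ still has a maximizer $L_S$ after the update, and imagine one more report $x$. Since $L_S$ rejects all the earlier reports, the VC dimension says that it probably rejects $x$. But $x$ lies in $L_{S'}$ for half of the blocks $S'$ that produced it, so the dual VC dimension says that $L_S$ often accepts $x$. This is a contradiction.

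\paragraph{Informed Critics.}
The impossibility result needs a target that contains, for every possible training set, its own supply of unhelpful reports. Each report should tell the learner only one bit about a hidden number. Placing these supplies side by side would create large shattered sets. We arrange them in a finite complex, due to Januszkiewicz and \'Swi\k{a}tkowski \cite{JS06}, whose small pieces are all tree-like. Finiteness lets us choose a target uniformly at random, and the tree structure keeps the VC dimension constant.

\subsection{Additional Results}

The collection in the impossibility result cannot be semialgebraic. For collections defined by polynomial inequalities, $O(d)$ reports and polynomially many examples suffice even against informed critics (Theorem \ref{thm:semi}). Some such collections require $d/2$ reports (Proposition \ref{prop:lower}).

The main theorem also applies when the only feedback is a validity label on the model's own outputs. For any fixed decoding rule or attack, $\widetilde O(d^2/h)$ labels bring its hallucination rate down to $h$, and the number of positive examples does not depend on $h$ (Corollary \ref{cor:attack}).

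\subsection{Takeaways, Discussion, and Open Problems}

Our results support the view of \cite{KMV25} that feedback reconciles consistency with breadth, and show that identification is not the reason. A cycle of testing and correcting can be made to end after a number of rounds that depends only on the statistical complexity of \emph{validity}. They also show that keeping the training set from the tester can decide whether the cycle ends at all. Our guarantees concern information, and we make no claim about running time. Three questions remain.

\begin{description}
\item[Open Question 1.] Can the number of examples be made polynomial in $d$ and $1/\eps$ alone? Our bound involves $d^*$, which can be exponential in $d$.
\item[Open Question 2.] Do $O(d)$ reports from a stationary critic always suffice?
\item[Open Question 3.] Does finite VC dimension suffice against critics that remember earlier calls but do not see the training set?
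\end{description}

\subsection{Further Related Works}

\paragraph{Breadth and Feedback in Generation.}
Breadth in the limit is studied in \cite{KMV24,CP25,KW25}, and generation in the limit with membership feedback in \cite{CP25,BPZ26}. Jain and Kinber \cite{JK08} study identification in the limit from positive data and negative counterexamples. The finite-sample results of \cite{HKKT18,WGS25,KLZ26} allow a positive hallucination rate. Kalavasis, Li, and Zampetakis \cite{KLZ26} leave consistent samplers in the PAC setting for future work.

\paragraph{Learning without False Positives.}
Without feedback, our task is learning from positive examples with one-sided error. This requires the class of \emph{all intersections} of languages to have finite VC dimension \cite{Nat87,Kiv95}, which fails for halfplanes. The closest work is by Hanneke, Mehrotra, Velegkas, and Zampetakis \cite{HMVZ26}, who study the same goal with membership queries. Finite VC dimension is not enough in that model, as the languages $\cX\setminus\{y\}$ show.

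\paragraph{Learning from Adversarial Feedback.}
When the Littlestone dimension is finite, a mistake-bounded learner solves our task: feed it the reports and the missed examples. The bounds of Montasser, Hanneke, and Srebro \cite{MHS21} for learning with attack oracles, and those of Balcan et al.\ \cite{BBFLS26} for learning verifiers, use this dimension or variants of it. Goldwasser et al.\ \cite{GKKM20} obtain VC bounds with abstention when the test points are fixed before the learner's final hypothesis. Goel, Hanneke, Moran, and Shetty \cite{GHMS23} handle adaptive injections for all VC classes when the data distribution is \emph{known}. Their idea of measuring a version space on random tuples inspired our potential. The main difficulty here is that the distribution is unknown.

\paragraph{Techniques.}
Moran and Yehudayoff \cite{MY16} combined primal and dual VC bounds for sample compression. Brukhim et al.\ \cite{BCDMY22} brought the complexes of Januszkiewicz and \'Swi\k{a}tkowski into learning theory, to separate two multiclass dimensions.

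\section{Model and Preliminaries}

The VC dimension of $\cL$ is the largest size of a set on which $\cL$ has all possible traces. The dual VC dimension is the largest $k$ for which some $k$ languages have all $2^k$ cells of their Venn diagram nonempty. These satisfy $d^*<2^{d+1}$ and $d<2^{d^*+1}$ \cite{Ass83}. We replace either by $1$ if it is $0$. We use two standard bounds; see \cite[Section 8.3]{Ver18}.

\begin{fact}\label{fact:vc}
Let $\mathcal C$ be a family of subsets of a countable set, with VC dimension at most $v\ge1$. It has at most $(eN/v)^v$ traces on any $N\ge v$ points. Moreover, if $\widehat\nu$ is the empirical distribution of $s$ independent draws from $\nu$, then
\[
\E\sup_{A\in\mathcal C}|\widehat\nu(A)-\nu(A)|\le C_0\sqrt{v/s},
\]
where $C_0$ is an absolute constant.
\end{fact}

\paragraph{Conventions.}
In \cite{KMV25}, the support of $\cP$ equals $K$. Our upper bounds do not need this. Our lower bounds persist under it, after mixing an arbitrarily small amount of a distribution with support $K$ into $\cP$. If training strings must not be repeated, they can be deleted from the output, which affects neither consistency nor the coverage of unseen strings.

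\section{Overview of Results}

Throughout, $\eps,\delta\in(0,1)$ and $d_\delta:=d+\lceil\log_2(1/\delta)\rceil$.

\subsection{Results for Stationary Critics}\label{sec:res1}

\begin{theorem}[Generation from Few Reports]\label{thm:main}
Let $\cL$ have finite VC dimension. For every integer $a\ge1$ there is an $(n,q)$-learner that $(\eps,\delta)$-succeeds against all stationary critics, with
\[
q=O(a\,d\,d_\delta),\qquad
n=O\!\left(\frac{a\,d_\delta}{\eps}\Big(\eps^{-1/a}+q\big(d^*+\log(q/\delta)\big)\Big)\right).
\]
On the same event of probability $1-\delta$, every submitted set has missed mass at most $\eps$.
\end{theorem}

For constant $\delta$, taking $a=1$ gives $q=O(d^2)$ and $n=O(d/\eps^2+d^3d^*/\eps)$. Taking $a=\lceil\log_2(2/\eps)\rceil$ gives $q=O(d^2\log(2/\eps))$ and $n=\widetilde O(d^3d^*/\eps)$.

\begin{theorem}[Characterization]\label{thm:char}
The following are equivalent.
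\begin{enumerate}
\item $\cL$ has finite VC dimension.
\item For all $\eps,\delta$, some $(n,q)$-learner $(\eps,\delta)$-succeeds against all stationary critics.
\item Some $(n,q)$-learner $(\frac12,\frac12)$-succeeds against all deterministic stationary critics.
\end{enumerate}
\end{theorem}

Necessity uses incomplete critics, and it must. If every language omits a private string that all the others contain, then one query to a complete critic identifies the target, whatever the VC dimension.

\begin{corollary}[Any Decoding Rule or Attack]\label{cor:attack}
Let $\mathcal A$ be a randomized map that takes a set $H$ and returns an element of $H$ or nothing. Let $h\in(0,1)$, and let $n,q$ be as in Theorem \ref{thm:main}. With $n$ examples and at most $q\lceil h^{-1}\ln(q/\delta)\rceil$ validity labels on outputs of $\mathcal A$, one can find, with probability at least $1-2\delta$, a set $H$ of missed mass at most $\eps$ on which $\mathcal A$ returns an invalid string with probability at most $h$.
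\end{corollary}

Strings may be prompt--response pairs, so the attack may choose the prompt. They may also be pairs $(x,f(x))$ for $f$ in a binary VC class. With a complete stationary critic, Theorem \ref{thm:main} then yields a classifier that is never wrong and abstains on mass at most $\eps$.

\subsection{Results for Informed Critics}\label{sec:res2}

\begin{theorem}[Impossibility with Informed Critics]\label{thm:informed}
There is a countable collection of infinite languages, of finite VC dimension, with the following property. For every $n,q\ge1$, every $\eta>0$, and every $(n,q)$-learner, there are $K$, $\cP$, and a complete informed critic under which the output $H$ satisfies $\E[\cP(H)]\le\eta$. Here $H=\emptyset$ if the learner gives up.
\end{theorem}

Call $\cL$ \emph{$(p,m,\kappa)$-semialgebraic} if $\cX\subseteq\mathbb R^m$ and the languages are the sets $\{x\in\cX:\varphi(x,\theta)\}$ for $\theta\in\mathbb R^p$, where $\varphi$ is a Boolean combination of at most $\kappa$ polynomial inequalities of degree at most $\kappa$. For a ReLU network, $\log\kappa$ is polynomial in its size.

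\begin{theorem}[Semialgebraic Collections]\label{thm:semi}
Every $(p,m,\kappa)$-semialgebraic collection has an $(n,q)$-learner that $(\eps,\delta)$-succeeds against all informed critics, with $q=O(d_\delta)$ and $n=\mathrm{poly}(p,m,\log\kappa,1/\eps,1/\delta)$.
\end{theorem}

\begin{proposition}\label{prop:lower}
Let $\cL$ consist of the sets $\mathbb N\setminus Y$ with $|Y|\le d$. This collection is semialgebraic and has VC dimension $d$. Every $(n,q)$-learner that $(\frac14,\frac14)$-succeeds on it against all complete stationary critics has $q\ge d/2$.
\end{proposition}

\section{Organization of the Rest of the Paper}

Section \ref{sec:pf1} presents the algorithm and proves the results for stationary critics. Section \ref{sec:pf2} proves the results for informed critics.

\section{Proofs from Section \ref{sec:res1} (Stationary Critics)}\label{sec:pf1}

\subsection{Proof of Theorem \ref{thm:main} (Generation from Few Reports)}

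For nonempty $V\subseteq\cL$ and a finite sequence $S=(z_1,z_2,\dots)$, define
\[
\beta_V(S):=\max_{L\in V}|\{i:z_i\notin L\}|,\qquad
\core_V(S):=\bigcap\{L\in V:L\text{ attains this maximum}\}.
\]
Appending a string $z$ raises the maximum exactly when some maximizer rejects $z$. Thus
\begin{equation}\label{eq:inc}
\beta_V(S,z)-\beta_V(S)=\mathbf 1\{z\notin\core_V(S)\}.
\end{equation}
We use the parameters
\begin{gather*}
B=16ad_\delta,\qquad b=\lceil32B/\eps\rceil,\qquad t=\lceil(2/\eps)^{1/a}\rceil,\qquad r=\lceil(64C_0)^2d\rceil,\\
q=16Br,\qquad s=\lceil(64C_0)^2d^*+32\ln(4q/\delta)\rceil.
\end{gather*}
A \emph{block} is an element of $\cX^b$. For blocks $S_1,\dots,S_s$, let
\begin{equation}\label{eq:vote}
H_V(S_1,\dots,S_s):=\{x:x\in\core_V(S_j)\text{ for at least }s/2\text{ indices }j\}.
\end{equation}

\begin{mdframed}
\textbf{Generating with a stationary critic}
\begin{enumerate}
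\item Draw $(t-1)b$ examples. Let $V_0$ be the set of languages that contain all of them, and set $V:=V_0$.
\item \textbf{For each} of $16B$ phases \textbf{do:}
\begin{enumerate}
\item Run $r$ \emph{trials}. In each, draw $s$ fresh blocks and submit $H_V(S_1,\dots,S_s)$. If it is passed, \textbf{output} it and stop.
\item Remove from $V$ every language that contains one of the $r$ reports.
\end{enumerate}
\item Give up.
\end{enumerate}
\end{mdframed}

The algorithm uses at most $q$ submissions and $tb+qsb$ examples, as claimed. The target $K$ always belongs to $V$. By \eqref{eq:inc}, membership in the output is decidable whenever one can decide if a finite labeled set agrees with some language of $\cL$.

The analysis tracks the potential
\[
\Phi(V):=\E_{S\sim\cP^b}[\beta_V(S)],
\]
which is nonnegative and cannot increase when $V$ shrinks. We show that it starts small, that it controls the missed mass, and that a phase is likely to decrease it.

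\begin{lemma}[Initial Potential]\label{lem:init}
$\Pr[\Phi(V_0)>B]\le\delta/8$.
\end{lemma}
\begin{proof}
Append an independent block $S$ to the initial examples, for a total of $tb$ exchangeable positions. If $\beta_{V_0}(S)\ge j$, then some language rejects at least $j$ positions, all among the last $b$. A random permutation moves a fixed set of at least $j$ positions into the last $b$ with probability at most $t^{-j}$. By Fact \ref{fact:vc},
\[
\Pr[\beta_{V_0}(S)\ge j]\le(etb/d_\delta)^{d_\delta}\,t^{-j}.
\]
We have $b\le33B/\eps$, $t\ge2$, $a\le t^{a-1}$, and $2/\eps\le t^a$. Hence
$etb/d_\delta\le2^{10}\,a\,t\,(2/\eps)\le t^{12a}$.
If $\Phi(V_0)>B$, then $\E_S[(\beta_{V_0}(S)-B+1)_+]>1$. Markov's inequality now gives
\[
\Pr[\Phi(V_0)>B]\le\sum_{j\ge B}\Pr[\beta_{V_0}(S)\ge j]\le2t^{-4ad_\delta}\le\delta/8.\qedhere
\]
\end{proof}

\begin{lemma}[Cores Are Broad]\label{lem:broad}
Fix a nonempty $V$ with $\Phi(V)\le B$. Then $\E_S[\cP(\cX\setminus\core_V(S))]\le\eps/32$. Moreover, the set \eqref{eq:vote} has missed mass at most $\eps$, except with probability $e^{-s/32}$.
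\end{lemma}
\begin{proof}
Take $b+1$ examples $(S,z)$ and delete one at random. In expectation, this keeps a fraction $b/(b+1)$ of the positions rejected by a maximizer. So $\Phi(V)\ge\frac b{b+1}\E[\beta_V(S,z)]$. By \eqref{eq:inc}, $\Pr[z\notin\core_V(S)]\le\Phi(V)/b\le\eps/32$.

Call a block bad if its core misses mass more than $\eps/4$. This has probability at most $1/8$. By Hoeffding's inequality, at most $s/4$ blocks are bad, except with probability $e^{-s/32}$. In that case, a string outside \eqref{eq:vote} is missed by more than $s/4$ cores of blocks that are not bad. Such strings have total mass at most $(s\eps/4)/(s/4)=\eps$.
\end{proof}

The next lemma is the main step, and the only one that uses stationarity.

\begin{lemma}[Progress]\label{lem:progress}
Condition on everything before a phase, and let $V$ be the current set of languages. With probability at least $1/2$, the phase either stops the algorithm or produces $V'$ with $\Phi(V')\le\Phi(V)-1/4$.
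\end{lemma}
\begin{proof}
The trials of the phase are i.i.d. If a trial is passed with probability at least $1/2$, we are done. Assume otherwise, and let $\nu$ be the law of the report in a trial, given that there is a report.

Given that the phase does not stop, its $r$ reports are i.i.d.\ from $\nu$, and no language of $V'$ contains any of them. By Fact \ref{fact:vc} and Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:net}
\nu(L)\le1/32\qquad\text{for all }L\in V'.
\end{equation}
Fix any such $V'$. Let $U:=\{S\in\cX^b:\beta_{V'}(S)<\beta_V(S)\}$. Since $\beta$ takes integer values, it suffices to prove that $\cP^b(U)\ge1/4$.

For each block $S\notin U$, choose $L_S\in V'$ that attains $\beta_{V'}(S)=\beta_V(S)$. For $S\in U$, put $L_S:=\cX$. In both cases,
\begin{equation}\label{eq:contain}
\core_V(S)\subseteq L_S.
\end{equation}
For a string $x$, let $A_x:=\{S:x\in L_S\}$. The family $\{A_x:x\in\cX\}$ has VC dimension at most $d^*$. Indeed, blocks of $U$ lie in every $A_x$, so a shattered set of blocks avoids $U$. The languages $L_S$ of its blocks then have all cells of their Venn diagram nonempty.

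Now consider a hypothetical new trial that uses the \emph{old} set $V$ and fresh blocks $S_1,\dots,S_s$. By Fact \ref{fact:vc}, with probability at least $7/8$,
\begin{equation}\label{eq:dual}
\cP^b(A_x)\ge\frac{|\{j:S_j\in A_x\}|}{s}-\frac18\qquad\text{for all }x\in\cX.
\end{equation}
The trial yields a report with probability at least $1/2$. So \eqref{eq:dual} has probability at least $3/4$ given that there is a report. The report $x$ lies in at least half of the cores. By \eqref{eq:contain}, at least half of the blocks then lie in $A_x$, and \eqref{eq:dual} gives $\cP^b(A_x)\ge3/8$. The report has law $\nu$, so
\[
\frac34\cdot\frac38\le\E_{x\sim\nu}[\cP^b(A_x)]=\E_{S\sim\cP^b}[\nu(L_S)]\le\cP^b(U)+\frac1{32},
\]
where the last step uses \eqref{eq:net}. Thus $\cP^b(U)\ge1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition on an initial sample with $\Phi(V_0)\le B$. Every submission uses blocks that are independent of the current $V\subseteq V_0$. By Lemma \ref{lem:broad}, all submissions have missed mass at most $\eps$, except with probability $qe^{-s/32}\le\delta/4$.

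Call a phase successful if the conclusion of Lemma \ref{lem:progress} holds in it, or if the algorithm has already stopped. The number of successful phases stochastically dominates $\mathrm{Bin}(16B,1/2)$. If the algorithm gives up, at most $4B$ phases were successful, because $\Phi\ge0$. This has probability at most $e^{-2B}\le\delta/4$. Adding the bound of Lemma \ref{lem:init} completes the proof.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:char} and Corollary \ref{cor:attack}}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Theorem \ref{thm:main} gives (1)$\Rightarrow$(2), and (2)$\Rightarrow$(3) is immediate. Suppose that $\cL$ shatters a set $Z$ of size $2k$. Choose a uniformly random $k$-subset $A\subseteq Z$ and a target with $K\cap Z=A$. Let $\cP$ be uniform on $A$. The critic reports the first string of $(H\cap Z)\setminus K$, and passes if there is none.

Once the learner's randomness is fixed, there are at most $(2k+1)^{n+q}$ possible outputs. A successful output has $H\cap Z\subseteq A$ and $|H\cap Z|\ge k/2$. A fixed $H$ has these properties with probability at most $2^{-k/2}$. So the success probability is at most $(2k+1)^{n+q}2^{-k/2}$, and (3) implies that $k$ is bounded.
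\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:attack}]
Let the critic run $\mathcal A(H)$ independently $\lceil h^{-1}\ln(q/\delta)\rceil$ times and report the first invalid string, if any. This critic is stationary. It passes a set on which $\mathcal A$ hallucinates at a rate above $h$ with probability at most $\delta/q$. Apply Theorem \ref{thm:main} and a union bound over the submissions.
\end{proof}

\section{Proofs from Section \ref{sec:res2} (Informed Critics)}\label{sec:pf2}

\subsection{Proof of Theorem \ref{thm:informed} (Impossibility with Informed Critics)}

We first build a finite collection for given $n,q,\eta$. We then bound its VC dimension by an absolute constant and describe the critic.

\subsubsection{Locally Tree-Like Complexes}

\begin{theorem}[Januszkiewicz and \'Swi\k{a}tkowski \cite{JS06}]\label{thm:js}
For all $M,Q\ge2$ and $k\ge6$, there are a finite graph, a proper coloring of its vertices with $M$ colors, and a nonempty family of $M$-cliques, called \emph{chambers}, such that:
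\begin{enumerate}
\item every set of $M-1$ vertices of a chamber, called a \emph{ridge}, lies in exactly $Q$ chambers;
\item the graph has no induced cycle of length $\ell$ with $4\le\ell<k$.
\end{enumerate}
\end{theorem}

This is \cite[Proposition 19.1]{JS06} in graph terms. That result gives a $k$-systolic simplex of finite groups, with trivial group at the top face and any prescribed finite groups at the faces of codimension one. Take dimension $M$ and prescribe $\mathbb Z_Q$. The link of a vertex in the local development is finite and $k$-large, and its $1$-skeleton is the graph above.

\begin{lemma}\label{lem:tree}
Let $\cW$ be a set of fewer than $k/2$ chambers. There is a tree $\cT$, whose nodes are distinct sets of vertices, such that:
\begin{enumerate}
\item each chamber of $\cW$ is a node, and each of its ridges is a node adjacent to it;
\item the nodes that contain any given set of vertices form a subtree, possibly empty.
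\end{enumerate}
\end{lemma}
\begin{proof}
Consider the graph induced on the union of $\cW$. An induced cycle of length at least four has at most two vertices in each chamber, so its length is below $k$. Hence there is none, and the graph is chordal. Its maximal cliques can therefore be arranged in a tree with property (2) \cite{Gav74}. The chambers of $\cW$ are among these cliques.

Let $\rho$ be a ridge of a chamber of $\cW$. The maximal cliques that contain $\rho$ form a subtree. Each has $M$ vertices, and any two meet exactly in $\rho$. So the subtrees of different ridges share no edge. Replace the edges of each such subtree by a star with a new center $\rho$. The result is a tree with both properties.
\end{proof}

\subsubsection{The Construction}

Fix $n,q\ge1$ and $\eta\in(0,1)$. Let $N=\lceil2n/\eta\rceil$ and $T=\lceil2^{q+2}/\eta\rceil$. Apply Theorem \ref{thm:js} with one color for each $n$-subset $\sigma\subseteq[N]$, with $Q=(3(N-n))^T$, and with $k>2^{D+1}(DT+1)$. Here $D$ is the absolute constant chosen in Lemma \ref{lem:vc}.

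\paragraph{Strings.}
Let $w_\sigma$ be the vertex of color $\sigma$ in a chamber $w$. The domain consists of the strings
\[
z_c(w):=\big(c,\{w_\sigma:\sigma\not\ni c\}\big),\qquad c\in[N],\ w\text{ a chamber}.
\]
We call $c$ the \emph{index} of this string, and its second entry its \emph{face}. The \emph{$\sigma$-panel} of $w$ is the set of $Q$ chambers that contain the ridge $w\setminus\{w_\sigma\}$. If $c\in\sigma$, then $z_c$ is constant on this panel.

\paragraph{Steps.}
In each $\sigma$-panel, assign \emph{addresses} to the chambers by an arbitrary bijection with $(\mathbb Z_3\times([N]\setminus\sigma))^T$. A \emph{step} $u\to u'$ is an ordered pair of distinct chambers in one panel. Its \emph{level} is the first position where their addresses differ. Let $(g,c)$ and $(g',c')$ be the letters of $u$ and $u'$ at this position. The step is a \emph{relay} if $g'=g+1$, and a \emph{$c$-mark} if $g'=g+2$. Otherwise it is neither.

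\paragraph{Languages.}
For $0\le\tau\le T$, a \emph{trail} from $(w,\tau)$ to a string $x$ is a sequence of steps $w=u_0\to\dots\to u_\ell$, with $\ell\ge1$, such that:
\begin{itemize}
\item the levels are at most $\tau$ and strictly decrease;
\item all steps except the last are relays;
\item the last step is a $c$-mark for some $c$, and $x=z_c(u_\ell)$.
\end{itemize}
Let $F(w,\tau)$ be the set of strings reached by such trails. The languages are the complements of the sets $F(w,\tau)$.

A shortest trail to $x$ has no two consecutive steps in the same panel. Indeed, suppose $u\to u'\to u''$ lie in one panel. The second level is smaller than the first, so the addresses of $u$ and $u'$ agree up to and including it. Hence $u\to u''$ has the same level and kind as $u'\to u''$, and $u'$ can be deleted.

\begin{lemma}\label{lem:path}
Suppose $\cW$ contains the chambers of a shortest trail from $(w,\tau)$ to $x$. Let $\cT_x$ be the subtree of nodes of $\cT$ that contain the face of $x$. Then $w\notin\cT_x$, and the trail, with its ridges inserted, is the shortest path from $w$ to $\cT_x$. In particular, $z_c(w)\notin F(w,\tau)$ for all $c,w,\tau$.
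\end{lemma}
\begin{proof}
The trail is a non-backtracking walk in a tree, so it is a simple path. Its last chamber lies in $\cT_x$. Its last step is a $c$-mark in a $\sigma$-panel with $c\notin\sigma$. So the face of $x$ has a vertex of color $\sigma$, and the last ridge is not in $\cT_x$. As $\cT_x$ is connected, no earlier node is in it either. For the final claim, take $\cW$ to be the trail itself.
\end{proof}

\subsubsection{The VC Dimension Is Constant}

\begin{lemma}\label{lem:vc}
For a sufficiently large absolute constant $D$, the sets $F(w,\tau)$ shatter no set of $D$ strings.
\end{lemma}
\begin{proof}
Suppose they shatter $A$, with $|A|=D$. For each subset of $A$, choose a pair $(v,\tau)$ with this trace, and a shortest trail to each string of the trace. Together these involve at most $2^D(DT+1)<k/2$ chambers. Let $\cT$ be their tree. By Lemma \ref{lem:path}, for every chosen pair and every $x\in A$,
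\begin{equation}\label{eq:iff}
x\in F(v,\tau)\iff\text{the shortest path from $v$ to $\cT_x$ is a trail from $(v,\tau)$ to $x$}.
\end{equation}
We use this description to count the traces.

Root $\cT$ at the chamber chosen for the full set $A$, and let $u_x$ be the last chamber of its trail to $x$. Then $u_x$ is the top node of $\cT_x$. For $y\ne x$, the trail to $y$ does not visit $u_x$. Indeed, the step into $u_x$ is a mark, so it would be the last step, and this would force $y=x$. Hence the nodes $u_x$ are the $D$ leaves of the subtree $\cS$ that they span. All nodes of $\cS$ are chambers or ridges. Cut $\cS$ at its branching nodes into fewer than $2D$ paths, called segments.

Fix a chosen pair $(v,\tau)$, and take a segment that contains the node of $\cS$ nearest to $v$. It splits $A$ into two sides, one for each of its ends. Fix an end $f$ and its side $A_f$. We claim that, given the segment, there are $O(D^4)$ possibilities for $F(v,\tau)\cap A_f$.

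If $f$ is a leaf, then $|A_f|=1$ and the claim is trivial. Otherwise, for every $x\in A_f$, the path in \eqref{eq:iff} consists of the path from $v$ to $f$, followed by the path from $f$ to $u_x$. The first part does not depend on $x$, and the second does not depend on $v$. If the first part cannot begin a trail that continues past $f$, the trace on $A_f$ is empty. Assume that it can.

\paragraph{Case A ($f$ is a chamber).}
For some $j$, the trace consists of those $x\in A_f$ for which the second part is a trail from $(f,j)$ to $x$. These sets are nested in $j$, so there are at most $D+1$ of them.

\paragraph{Case B ($f$ is a ridge).}
Let $u$ be the chamber just before $f$, and let $j$ be the largest level allowed for the next step. Let $v_x$ be the chamber just after $f$ on the way to $u_x$, and let $c_x$ be the index of $x$.
\begin{itemize}
\item If $v_x=u_x$, then $x$ is in the trace exactly when $u\to v_x$ is a $c_x$-mark of level at most $j$.
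\item If $v_x\ne u_x$, then $x$ is in the trace exactly when $u\to v_x$ is a relay with level in $(\lambda_x,j]$. Here $\lambda_x$ is the level of the first step from $v_x$ towards $u_x$ if that path is a trail to $x$, and $\lambda_x=\infty$ otherwise.
\end{itemize}
Only $u$ and $j$ depend on $(v,\tau)$. Choose $y\in A_f$ to maximize the level $i$ of $u\to v_y$. Let $\ell_x$ be the level of $v_y\to v_x$, with $\ell_x=\infty$ if $v_x=v_y$. By maximality, the level of $u\to v_x$ is $\min\{i,\ell_x\}$.

If $\ell_x<i$, the step $u\to v_x$ has the same kind as $v_y\to v_x$. Suppose $\ell_x\ge i$. Let $(g,c)$ be the $i$-th letter of $u$, and let $g_x$ be the first entry of the $i$-th letter of $v_x$. The kind of the step is determined by $c$ and by $g_x-g=(g_x-g_y)+(g_y-g)$. The term $g_x-g_y$ is zero if $\ell_x>i$, and is determined by $x$ and $y$ if $\ell_x=i$. So the trace is determined by:
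\begin{itemize}
\item the string $y$, with at most $D$ choices;
\item the relative order of $i$, $j$, and the numbers $\ell_x,\lambda_x$, with $O(D^2)$ choices;
\item the value $g_y-g$, with three choices;
\item the set $\{x:c_x=c\}$, with at most $D+1$ choices.
\end{itemize}
This proves the claim.

In total there are $2D\cdot O(D^4)^2=O(D^9)$ traces, with an absolute implied constant. For large $D$ this is less than $2^D$, a contradiction.
\end{proof}

\subsubsection{The Critic}

Choose a chamber $w$ and a number $\tau\in\{0,\dots,T-1\}$ uniformly and independently. Let $K$ be the complement of $F(w,\tau)$, and let $\cP$ be uniform on $z_1(w),\dots,z_N(w)$. Lemma \ref{lem:path} gives $\cP(K)=1$.

The critic takes the first $n$-set $\sigma$ that contains the indices of all training examples. Condition on these indices, on the $\sigma$-panel of $w$, and on the learner's randomness. This fixes the training set. The address $\alpha$ of $w$ in the panel is still uniform and independent of $\tau$.

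For $j\in[T]$, write $\alpha_j=(g_j,c_j)$. Let $W_j(g)$ be the set of chambers in the panel whose address begins with $\alpha_{<j}$ and whose $j$-th letter has first entry $g$. Define
\begin{equation}\label{eq:Fj}
F_j:=\bigcup_{u\in W_j(g_j+1)}F(u,j-1)\ \cup\ \{z_{c_j}(u):u\in W_j(g_j+2)\}.
\end{equation}
This set depends only on $\alpha_{\le j}$. By the definition of a trail, $F_j\subseteq F(w,\tau)$ for $j\le\tau$. Let $J(H)$ be the least $j$ for which $H$ meets $F_j$, or $\infty$ if there is none.

If $J(H)\le\tau$, the critic reports the first string of $H\cap F_{J(H)}$. Otherwise it reports the first string of $H\setminus K$, and passes if there is none. This critic is complete.

\begin{lemma}\label{lem:critic}
The output $H$ of any $(n,q)$-learner satisfies $\E[\cP(H)]\le n/N+2^{q+1}/T\le\eta$.
\end{lemma}
\begin{proof}
Consider an \emph{ideal run}, in which the critic passes whenever $J(H)>\tau$. Let $H_1,\dots,H_q$ be the submissions in this run, padded with empty sets if needed, and let $H_{q+1}$ be the output. The real run agrees with the ideal one unless, for some $i\le q$, we have $J(H_i)>\tau$ and $H_i$ meets $F(w,\tau)$. The real output lies in $K$, so its value of $J$ exceeds $\tau$. Hence
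\begin{equation}\label{eq:split}
\E[\cP(H)]\le\sum_{i\le q}\Pr\big[J(H_i)>\tau,\ H_i\cap F(w,\tau)\ne\emptyset\big]
+\E\big[\cP(H_{q+1})\mathbf 1\{J(H_{q+1})>\tau\}\big].
\end{equation}

Condition on $\tau$ and $\alpha_{\le\tau}$. This determines the ideal run and the events $J(H_i)>\tau$, while $(g_{\tau+1},c_{\tau+1})$ remains uniform. We compare both kinds of terms in \eqref{eq:split} with the chance of meeting $F_{\tau+1}$.

First, $w\in W_{\tau+1}(g_{\tau+1})$. So the probability that $H_i$ meets $F(w,\tau)$ is at most the fraction of $g$ for which $H_i$ meets $F(u,\tau)$ for some $u\in W_{\tau+1}(g)$. Since $g_{\tau+1}+1$ is uniform, \eqref{eq:Fj} bounds this fraction by the probability that $H_i$ meets $F_{\tau+1}$.

Second, the indices in $\sigma$ carry mass $n/N$. The remaining expected mass of $H_{q+1}$ is at most the fraction of pairs $(g,c)$, with $c\notin\sigma$, for which $z_c(u)\in H_{q+1}$ for some $u\in W_{\tau+1}(g)$. Since $(g_{\tau+1}+2,c_{\tau+1})$ is uniform, this fraction is at most the probability that $H_{q+1}$ meets $F_{\tau+1}$.

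Substituting into \eqref{eq:split},
\[
\E[\cP(H)]\le\frac nN+\sum_{i=1}^{q+1}\Pr[J(H_i)=\tau+1].
\]
Now fix the whole address $\alpha$ instead, and let $\tau$ vary. Each ideal answer is determined by the submission and one bit, namely whether $J(H_i)\le\tau$. So $H_i$ takes at most $2^{i-1}$ values, and $J(H_i)=\tau+1$ holds for at most $2^{i-1}$ values of $\tau$. The sum is therefore at most $2^{q+1}/T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:informed}]
Build these finite collections for $n=q=1/\eta=2,3,\dots$ on disjoint domains, and take their union. Add one common infinite set of new strings to every language. A shattered set lies in a single finite domain, where the other collections contribute only the empty trace. By Lemma \ref{lem:vc}, the VC dimension is at most $D$.

Given a learner, use a component whose parameter is at least $\max\{n,q,1/\eta\}$, and tell the learner which one it is. If a submission contains strings of other components, the critic reports the first of them. The learner can predict this answer, so we may assume that it makes no such submissions. Lemma \ref{lem:critic} now applies, and some choice of $(w,\tau)$ attains its bound.
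\end{proof}

\subsection{Proof of Theorem \ref{thm:semi} (Semialgebraic Collections)}

We use two results from real algebraic geometry, for $R\ge2$. First, a formula with $p$ existentially quantified variables, $\ell$ free variables, and at most $R$ polynomials of degree at most $R$ has a quantifier-free equivalent whose polynomials have number and degree $R^{O(p\ell)}$ \cite{Ren92}. Second, suppose a family of sets has $\ell$ real parameters, and membership of each fixed point is determined by the signs of at most $R$ polynomials of degree at most $R$ in these parameters. Then its VC dimension is $O(\ell\log R)$ \cite{GJ95}. In particular, $d=O(p\log(2\kappa))$.

\begin{proof}[Proof of Theorem \ref{thm:semi}]
Take $B,b,t,V_0$ from Section \ref{sec:pf1} with $a=1$, and let $q=2B+3$. Draw blocks $S_1,\dots,S_s$ once, with $s$ chosen below. Repeatedly submit $H_V(S_1,\dots,S_s)$, and update $V$ after every report. By Lemma \ref{lem:init}, we may condition on $\Phi(V_0)\le B$.

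\paragraph{Termination.}
A report lies in at least $s/2$ cores and eliminates all maximizers of these blocks. So it lowers $\sum_j\beta_V(S_j)$ by at least $s/2$. If $s\ge b^2\ln(4/\delta)$, Hoeffding's inequality shows that this sum starts at no more than $s(B+1)$, except with probability $\delta/4$. There are then at most $2B+2$ reports.

\paragraph{Missed Mass.}
For a tuple $\bar x$ of at most $q$ strings, let $V_{\bar x}$ be the set of languages of $V_0$ that avoid $\bar x$. When it is nonempty, put
\[
C_{\bar x}:=\{(S,z)\in\cX^b\times\cX:z\notin\core_{V_{\bar x}}(S)\}.
\]
Nonempty tuples can be padded to length $q$ by repetition. Fix $(S,z)$. By \eqref{eq:inc}, its membership in $C_{\bar x}$ is a Boolean combination of $O(b)$ statements of the form $\beta_{V_{\bar x}}(S)\ge i$ or $\beta_{V_{\bar x}}(S,z)\ge i$. Each statement is existential in $\theta\in\mathbb R^p$, has the $qm$ coordinates of $\bar x$ as free variables, and involves at most $R:=\kappa(tb+q+1)$ polynomials of degree at most $\kappa$. By the two quoted results, the family $\{C_{\bar x}\}$ has VC dimension at most $\Delta=O(p(qm)^2\log R)$.

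Each $C_{\bar x}$ has $\cP^{b+1}$-measure at most $\eps/32$, by Lemma \ref{lem:broad}. Apply Fact \ref{fact:vc} to the pairs $(S_j,z_j)$, where the $z_j$ are independent draws from $\cP$ used only in the analysis. Averaging over the $z_j$ with Jensen's inequality gives
\[
\E\sup_{\bar x}\Big|\frac1s\sum_j\cP\big(\cX\setminus\core_{V_{\bar x}}(S_j)\big)-\cP^{b+1}(C_{\bar x})\Big|\le C_0\sqrt{\Delta/s}.
\]
For $s\ge\Delta(16C_0/(\eps\delta))^2$, the supremum is at most $\eps/4$, except with probability $\delta/4$. Then, for every $\bar x$ at once, the majority vote \eqref{eq:vote} misses mass at most $2(\eps/32+\eps/4)\le\eps$. This holds however the critic chooses its reports. The number of examples is at most $(t+s)b$, which is polynomial.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}

\begin{proof}
Let $y_1,\dots,y_d$ be independent and uniform in $[N]$. Take $K=\mathbb N\setminus\{y_1,\dots,y_d\}$, and let $\cP$ be uniform on $K\cap[N]$. The critic reports $y_i$ for the least $i$ with $y_i\in H$. Replace the training set by uniform draws from $[N]$, which changes all probabilities by at most $nd/N$.

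Fix $i$. If the critic never uses index $i$, the run coincides with the run against a critic that ignores $y_i$. The output of that run is independent of $y_i$. To be successful, it must contain at least $\frac34(N-d)$ points of $[N]$ and avoid $y_i$, which has probability at most $\frac14+d/N$. The learner succeeds with probability at least $\frac34-nd/N$. So each index is used with probability at least $\frac12-(n+1)d/N$. Summing over $i$ and letting $N\to\infty$ gives $q\ge d/2$.
\end{proof}

\end{document}
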